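# Sharp Generalization Bounds for Knowledge Graph Representation Learning with Arbitrary Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph representation learning (KGRL) models are usually trained on far fewer triplets than they have parameters. We determine how many triplets they need. Consider $n$ entities, $R$ relations, $m$ training triplets, and normalized representations of dimension $d$. For RotatE, ComplEx, DistMult, and five other standard decoders, the worst-case generalization error at constant margin has order
$$\sqrt{(n\ln d+Rd)/m}.$$
The upper bound holds for every entity encoder, including attention and message passing on the training graph itself. The lower bound matches it up to a constant in the sparse regime $m\lesssim nR$. We also prove fast rates and a bound on the mean reciprocal rank from true triplets alone. For unstructured relation matrices, as in RESCAL, we prove a dimension-free bound. It is sharp under Frobenius constraints and Schatten constraints of order between two and four. Under spectral constraints, it is sharp outside an explicit range of $n/R$. The proofs use a PAC-Bayesian argument that is probabilistic on relations and operator-valued on entities.

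## 1. Introduction

A knowledge graph records facts as triplets such as (`Marie_Curie`, `Born_In`, `Warsaw`). To predict unrecorded facts, a KGRL method assigns a vector to each entity using an encoder, and scores candidate triplets using a relation-specific decoder. Even the simplest methods have about $nd$ parameters, with $d$ in the hundreds, although a typical entity occurs in only a few triplets.

Existing theory does not explain why this can work. Parameter counting [2, 3] requires about $(n+R)d$ triplets. So do tensor max-norm bounds [5] when the relations act as rotations. Lee, Hwang, and Whang [1] unified twelve decoders and several encoders in their ReED framework and derived PAC-Bayesian bounds for it. With one-hot features, their complexity term contains the product $nR$ and factors exponential in the encoder depth. They give no lower bound, and they leave attention and the connection with expressivity open. There is also a basic obstacle: an encoder that passes messages along training triplets makes the hypothesis class depend on the sample.

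We bound the generalization error simultaneously over all entity representations, however they were produced. This costs only $\ln d$ per entity. Our contributions are as follows.

- We obtain the exact order of the worst-case generalization error for ten of the twelve ReED decoders (Table 1).
- For the remaining two, RESCAL and TransR, we prove a dimension-free bound in terms of the stable rank. It is sharp in several regimes, and we identify the gap that remains.
- We prove $1/m$ rates for classification and for the mean reciprocal rank (MRR). For classification, no learner can improve the rate by more than logarithmic factors.
- We show that the bounds stated in [1] can fail when messages pass along training triplets. Ours remain valid in that setting.

## 2. Knowledge Graph Completion via Classification and Ranking

Let $\mathcal V$ be a set of $n\ge2$ entities and $\mathcal R$ a set of $R$ relations. The full triplet set $\mathcal E\subseteq\mathcal V\times\mathcal R\times\mathcal V$ has size $M$, and each $e\in\mathcal E$ has a label $y_e\in\{0,1\}$. As in [1], the training set $\widehat{\mathcal E}$ is a uniformly random subset of size $m$, where $1\le m<M$.

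A classifier $f$ gives each triplet two scores. Its margin loss on a set $\mathcal Z$ is
$$\mathcal L_{\gamma,\mathcal Z}(f)=\frac1{|\mathcal Z|}\sum_{e\in\mathcal Z}\mathbf 1\big[f(e)[y_e]\le\gamma+f(e)[1-y_e]\big].$$
The generalization error is $\mathcal L_{0,\mathcal E}(f)-\mathcal L_{\gamma,\widehat{\mathcal E}}(f)$.

In ranking, $\mathcal E$ contains only true triplets. Each $e=(h,r,t)$ has a set $\mathcal N_e\subseteq\mathcal V$ of competing tails, fixed before sampling. The usual filtered candidates are an example. For a score function $g$, let
$$\nu_\gamma(e)=\big|\{t'\in\mathcal N_e: g(h,r,t)\le\gamma+g(h,r,t')\}\big|,\qquad \mathcal L^{\rm rank}_{\gamma,\mathcal Z}(g)=1-\frac1{|\mathcal Z|}\sum_{e\in\mathcal Z}\frac1{1+\nu_\gamma(e)}.$$
Thus $\mathcal L^{\rm rank}_{0,\mathcal E}=1-\mathrm{MRR}$, with ties counted against the model.

**Notation.** Vectors are columns. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_\alpha}$ for the $\ell_\alpha$ norm of the singular values. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $p=\lfloor n/2\rfloor$ and the $\varepsilon_i$ are independent uniform signs.

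## 3. A Framework with Arbitrary Encoders

### 3.1 Encoder

**Definition 3.1 (Encoder).** An encoder is any procedure that returns a vector $x_v$ with $\|x_v\|\le1$ for each entity $v$. It may depend on the labeled training set in any way.

Any other bound on the output norm can be absorbed into the decoder. Embedding tables, relational GNNs, attention networks, and language models are all included.

Dependence on the training set cannot be ignored.

**Proposition 3.2 (Memorization by Message Passing).** For every $M$ divisible by four, there are a knowledge graph and a one-layer ReED model with the following property. All dimensions equal one, all weights are fixed in $\{0,1\}$, and the feature matrices have norm one. Yet every training set of size $M/2$ gives
$$\mathcal L_{1/2,\widehat{\mathcal E}}=0\qquad\text{and}\qquad\mathcal L_{0,\mathcal E}\ge1/4.$$

For this model, Theorem 4.4 of [1] asserts an error of $O(\sqrt{\ln M/M})$, so it does not hold as stated. The argument in [1] applies when the diffusion matrices are fixed before sampling.

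### 3.2 Decoder

**Definition 3.3 (Quadratic Decoder).** Let $\mathcal U$ be a set of square matrices that includes zero. The class $\mathcal G(\mathcal U)$ consists of all scores
$$g(h,r,t)=\langle x_h,U_rx_t\rangle+\langle x_h,U'_rx_h\rangle+\langle x_t,U''_rx_t\rangle$$
with $\|x_v\|\le1$ and $U_r,U'_r,U''_r\in\mathcal U$ of matching size. The class $\mathcal F(\mathcal U)$ consists of the classifiers whose two scores belong to $\mathcal G(\mathcal U)$. The two scores may use different representations.

**Definition 3.4 (Structured and Unstructured Decoders).** A set $\mathcal U\subseteq\mathbb R^{d\times d}$ is *$(s,q)$-structured* if its members have spectral norm at most $s$ and, for every $0<\eta\le1$, it contains a spectral-norm $\eta s$-net of size at most $(3/\eta)^q$. For $k\ge1$, the *unstructured* set is
$$\mathcal U_{s,k}=\{U\text{ square, of any size}:\ \|U\|\le s,\ \|U\|_F^2\le ks^2\}.$$

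For example, the spectral ball of radius $s$ in a $q$-dimensional matrix space is $(s,q)$-structured. The parameter $k$ plays the role of a stable rank. The set $\mathcal U_{s,1}$ is the Frobenius ball used in [1].

### 3.3 Existing KGRL Methods as Quadratic Decoders

A semantic matching decoder has $U'_r=U''_r=0$. A translational distance decoder becomes quadratic once its distances are squared. Squaring preserves all predictions, and a margin $\gamma$ between distances gives a margin of at least $\gamma^2$ between their squares. Appendix A gives the details.

**Table 1.** The worst-case generalization error has order $\sqrt{\mathcal C/m}$ when the margin is a small constant fraction of $s$. The lower bounds apply for $\mathcal C\lesssim m\lesssim nR$ and $M=2m$. We take $d\ge8$ and write $\tilde n=n\ln(k+3)$.

| Decoder | Complexity $\mathcal C$ |
|---|---|
| TransE, TransH | $\Theta(n+R)$ |
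| RotatE, PairRE, DistMult, HolE, ComplEx, ANALOGY, SimplE, QuatE | $\Theta(n\ln d+Rd)$ |
| RESCAL, TransR, when $\tilde n\le R\sqrt k$ or $\tilde n\ge Rk^2$ | $\Theta(\tilde n+Rk)$ |
| RESCAL, TransR, otherwise | $\Omega(\tilde n+Rk)$ and $O((\tilde nk)^{2/3}R^{1/3})$ |

## 4. Generalization Bounds for Arbitrary Encoders

### 4.1 Operator-Valued PAC-Bayesian Approach

Our central quantity is the normalized worst-case Rademacher complexity
$$\kappa(\mathcal U)=\sup_{N\ge1}\ \sup_{(h_i,r_i,t_i)_{i\le N}}\ \frac1{\sqrt N}\,\mathbb E_\varepsilon\sup_{\substack{\|x_v\|,\|z_v\|\le1\\U_r\in\mathcal U}}\ \sum_{i=1}^N\varepsilon_i\langle x_{h_i},U_{r_i}z_{t_i}\rangle .$$

**Theorem 4.1 (Transductive Bound for Arbitrary Encoders).** Fix $\mathcal U$, $\gamma>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F(\mathcal U)$ satisfies
$$\mathcal L_{0,\mathcal E}(f)\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f)+\sqrt{\frac{2(1-m/M)}m}\left(\frac{12\,\kappa(\mathcal U)}\gamma+\sqrt{\frac{\ln(1/\delta)}2}\right).$$

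This reduction is standard, and the work lies in bounding $\kappa$. Covering the entity vectors would cost $nd$. We instead combine them into one unit vector in a tensor product space, and pay only the logarithm of its dimension.

**Lemma 4.2 (Lifting and Change of Measure).**

(a) Let $d,\ell\ge1$ and $D=(d+2)^{2n\ell}$. Every family $(x_v,z_v)_{v\in\mathcal V}$ in the unit ball of $\mathbb R^d$ determines a unit vector $\Psi\in\mathbb R^D$. There are symmetric matrices $O=O_{ht}(U)$, independent of this family, such that $\|O\|\le2\|U\|$ and
$$\langle\Psi,O\Psi\rangle=\langle x_h,Uz_t\rangle,\qquad \|O\Psi\|^2\le\langle x_h,Uz_t\rangle^2+\frac{\|Uz_t\|^2+\|U^\top x_h\|^2}\ell. \tag{1}$$

(b) Let $\mathcal P$ be a prior on a parameter $w$, let $A_1(w),\dots,A_N(w)$ be symmetric $D\times D$ matrices, and let $\lambda>0$. There is a function $Z(\varepsilon)$ with $\mathbb EZ\le\ln D$ such that
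$$\lambda\sum_i\varepsilon_i\,\mathbb E_{\mathcal Q}\langle\Psi,A_i\Psi\rangle\le\frac{\lambda^2}2\sum_i\mathbb E_{\mathcal Q}\|A_i\Psi\|^2+D_{KL}(\mathcal Q\|\mathcal P)+Z(\varepsilon). \tag{2}$$
This holds simultaneously for all $\varepsilon$, all unit vectors $\Psi$, and all posteriors $\mathcal Q$ under which the $A_i$ are square integrable.

### 4.2 Bounds for Structured and Unstructured Decoders

**Theorem 4.3 (Structured Decoders).** If $\mathcal U\subseteq\mathbb R^{d\times d}$ is $(s,q)$-structured, then
$$\kappa(\mathcal U)\lesssim s\sqrt{n\ln(d+2)+Rq}.$$

For full matrices, $q=d^2$. To improve on this, we sketch the representations into $j$ dimensions. A relation then costs $j^2$, but the sketch inflates $\|Uz_t\|^2$ to about $k/j$. By (1), taking $\ell\approx k/j$ copies of each entity offsets the inflation.

**Theorem 4.4 (Unstructured Decoders).** For every integer $j\ge\sqrt k$,
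$$\kappa(\mathcal U_{s,k})\le12s\sqrt{n\lceil k/j\rceil\ln(j+2)+Rj^2}. \tag{3}$$
In particular, with $\tilde n=n\ln(k+3)$,
$$\kappa(\mathcal U_{s,k})\lesssim s\sqrt{\tilde n+Rk+(\tilde nk)^{2/3}R^{1/3}}. \tag{4}$$

The third term in (4) is at most $\tilde n+Rk$ unless $R\sqrt k<\tilde n<Rk^2$. It never exceeds $k^{1/3}(\tilde n+Rk)$. The following consequence is sharp for every ratio $n/R$.

**Corollary 4.5 (Sharp Norm-Based Bound).** Fix $2<\alpha<4$ and $0<a\le b$. Let $\mathcal U$ contain all square matrices with $\|U\|_{S_\alpha}\le a$ and $\|U\|_F\le b$. Then
$$\kappa(\mathcal U)\le C_\alpha\big(a\sqrt n+b\sqrt R\big).$$
If $b\le ap^{1/2-1/\alpha}$, the reverse inequality holds with a universal constant.

Thus the Frobenius norm, which may be much larger than $a$, multiplies only the relation term.

To compare with [1], consider an $L$-layer ReED model with one-hot features and a semantic matching decoder. Let $s$ be the decoder's Frobenius bound times the square of the bound on representation norms derived in [1]. The proof there gives a term of order at least
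$$s\sqrt{(L+1)^3\,nR\ln(nR)}$$
in the place of $\kappa$. Theorem 4.4 with $k=1$ gives $s\sqrt{n+R}$. If the encoder output is normalized, depth disappears from our bound altogether.

### 4.3 Fast Rates and Mean Reciprocal Rank

**Theorem 4.6 (Fast Rates for Structured Decoders).** Let $\mathcal U\subseteq\mathbb R^{d\times d}$ be $(s,q)$-structured. Fix $0<\gamma\le s$, $0<\lambda\le1$, and $\delta\in(0,1)$, and set
$$\Gamma=\frac{ns^2}{\gamma^2}\ln(d+2)\ln(2nm)+Rq\ln\frac{2s}\gamma+\ln\frac1\delta .$$
With probability at least $1-\delta$, every $g\in\mathcal G(\mathcal U)$ satisfies
$$\mathcal L^{\rm rank}_{0,\mathcal E}(g)\le(1+\lambda)\,\mathcal L^{\rm rank}_{\gamma,\widehat{\mathcal E}}(g)+\frac{C\,\Gamma}{\lambda m},$$
where $C$ is universal. The same statement holds for the classification loss on $\mathcal F(\mathcal U)$.

The ranking bound makes no assumption about negative sampling. The factor $s^2/\gamma^2$ multiplies only the entity term.

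## 5. Lower Bounds

Let $T$ be a power of two with $2T\le d$, allowing $T=1$. Put
$$J=T\lfloor\log_{2T}d\rfloor,\qquad\Delta=\max\{pJ,\ Rd\}.$$
Let $\mathcal D$ be the set of diagonal $d\times d$ matrices of norm at most one, which corresponds to DistMult.

**Theorem 5.1 (Lower Bounds).** If $\Delta\le pR$, then $\kappa(\mathcal D)\ge\sqrt{\Delta/T}$. Suppose further that $m$ is a multiple of $\Delta$, $4m\le pR$, $M=2m$, and $0<\gamma\le T^{-1/2}$.

(a) Some labeled set $\mathcal E$ satisfies
$$\mathbb E\sup_{f\in\mathcal F(\mathcal D)}\big[\mathcal L_{0,\mathcal E}(f)-\mathcal L_{\gamma,\widehat{\mathcal E}}(f)\big]\ge\sqrt{\frac\Delta{32m}}.$$

(b) For every learning algorithm, there is a labeled set $\mathcal E$ on which a DistMult classifier has zero $\gamma$-margin loss, while the algorithm has expected classification loss at least $\Delta/(24m)$.

With $T=1$, part (a) matches Theorems 4.1 and 4.3 up to a constant. With $T\asymp\gamma^{-2}$, part (b) matches Theorem 4.6 up to factors $\ln(2nm)$ and $\ln(2/\gamma)$. Appendix E transfers the construction to the other decoders in Table 1.

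## 6. Related Work and Discussion

Besides [1], Kuželka and Wang [6] and Wang, Tang, and Liu [3] analyze likelihood-based knowledge graph embeddings. Vasileiou, Stoll, and Morris [7] study link prediction with message passing networks. Their transductive bound involves a covering number and assumes algorithmic stability.

The closest norm-based results are the max-norm bounds of Srebro and Shraibman [4] for matrices and of Ghadermarzy, Plan, and Yilmaz [5] for tensors. Our case $k=1$ and the first row of Table 1 are close to these results. For a diagonal relation matrix with entries $\pm1$, however, the factorization bound in [5] gives $(n+R)d$. Our main improvement is to separate the entity and relation costs.

Several ingredients have earlier sources.

- Lemma 4.2(b) combines Tropp's use of Lieb's theorem [8] with the usual change of measure. Aden-Ali [9] applies Gaussian PAC-Bayesian smoothing to random tensors, and announces a matrix PAC-Bayesian inequality with Cherapanamjeri, Shetty, and Zhivotovskiy.
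- The vector $\Psi$ is a product quantum state. Its use follows the spirit of Kerenidis and de Wolf [10] and Aaronson [11].
- Sketches of square-root size appear in Raz [12] and Gosset and Smolin [13]. Hopkins, Raghavendra, and Shetty [14] use related sketches for matrix discrepancy.
- Our sum of noncommuting projections in the ranking proof adapts an idea from the quantum OR lemma [15].

## 7. Conclusion and Future Work

For the common structured decoders, raising the dimension adds capacity linearly per relation and logarithmically per entity. No encoder can increase these orders at a given output norm and margin.

We have not determined the exact complexity of RESCAL and TransR when $R\sqrt k<\tilde n<Rk^2$. We conjecture that the third term of (4) can be removed, up to logarithms. Our results also leave open query-dependent encoders, neural decoders, and efficient training. The constants have not been optimized for numerical certificates.

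## Appendix A. Existing KGRL Methods and Proof of Proposition 3.2

**Semantic matching decoders.** The relation matrices of DistMult, HolE, ComplEx, SimplE, and QuatE lie in a fixed space of dimension $O(d)$. ANALOGY uses commuting real normal matrices. These are simultaneously block diagonal, with blocks of size at most two, in some orthonormal basis. We absorb this basis into the representations and pair the scalar blocks to obtain a fixed block pattern. Hence $q=O(d)$ for all six models. RESCAL is covered by $\mathcal U_{s,k}$.

**Translational distance decoders.** Consider the score $-\|W_rx_h+w_r-V_rx_t\|^2$, where $\|W_r\|,\|V_r\|,\|w_r\|\le\beta$. Set
$$\bar x=(x,1)/\sqrt2,\qquad\bar W=[W_r\ \ w_r],\qquad\bar V=[V_r\ \ 0].$$
The score equals
$$\langle\bar x_h,4\bar W^\top\bar V\bar x_t\rangle-\langle\bar x_h,2\bar W^\top\bar W\bar x_h\rangle-\langle\bar x_t,2\bar V^\top\bar V\bar x_t\rangle .$$
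Since $\|\bar W\|\le\sqrt2\beta$, all three matrices have norm at most $s=6\beta^2$. If $\|W_r\|_F^2,\|V_r\|_F^2\le k\beta^2$, they belong to $\mathcal U_{s,k}$. This covers TransR. For RotatE and PairRE, they are block diagonal with blocks of size at most two, apart from the last row and column. Thus $q=O(d)$.

For TransE and TransH, each matrix is $4(I\oplus0)$ or $-2(I\oplus0)$ plus a matrix of rank at most three and norm $O(s)$. Theorem 4.4 bounds the low-rank contribution by $O(s\sqrt{n+R})$. For the identity part, Grothendieck's inequality replaces the vectors by signs at a constant loss. There remain $2^{O(n+R)}$ choices of signs and coefficients, so the finite-class Rademacher bound gives $O(\sqrt{n+R})$.

**Proof of Proposition 3.2.** Take entities $o,v_1,\dots,v_M$, one relation $r$, and the triplets $(o,r,v_i)$. Label three quarters of them true. Give $o$ and $r$ feature one, and every $v_i$ feature zero.

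Use identity activations, sum aggregation over true training triplets, self and neighbor weights one, and relation-message weight zero. The diffusion matrix has infinity norm at most one. The output is $x_o=1$, with $x_{v_i}=1$ if $(o,r,v_i)$ is a true training triplet and $x_{v_i}=0$ otherwise.

Choose the translational scores $f[1]=-|x_h-x_t|$ and $f[0]=-|x_t|$. Every training triplet is classified correctly with margin one. Every unseen true triplet is misclassified, and there are at least $M/4$ of them. ∎

## Appendix B. Proofs of Theorem 4.1 and Lemma 4.2

Besides textbook inequalities, we use two results.

**(F1)** [8, Corollary 3.3, iterated]. For a fixed symmetric matrix $H$ and independent bounded random symmetric matrices $X_i$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\ln\mathbb Ee^{X_i}\Big).$$

**(F2)** [16, Theorem 4; 17]. Draw $N$ vectors from a finite list. The expectation of a convex function of their sum is no larger without replacement than with replacement.

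Recall also that $\operatorname{tr}\exp$ is convex and monotone, and that the matrix logarithm is operator monotone.

**Proof of Theorem 4.1.** Let $\varphi(u)=\min\{1,\max\{0,1-u/\gamma\}\}$, and let $L_{\mathcal Z}(f)$ be the average of $\varphi(f(e)[y_e]-f(e)[1-y_e])$ over $\mathcal Z$. Then $\mathcal L_{0,\mathcal Z}\le L_{\mathcal Z}\le\mathcal L_{\gamma,\mathcal Z}$.

Let $\mathcal Z$ first consist of $N$ independent uniform draws from $\mathcal E$. For either fixed sign, put $\Phi=\sup_f\pm(L_{\mathcal E}(f)-L_{\mathcal Z}(f))$. The difference of the two scores is a signed sum of six bilinear terms. Symmetrization and contraction therefore give $\mathbb E\Phi\le12\kappa/(\gamma\sqrt N)$. By bounded differences, for $\lambda>0$,
$$\mathbb Ee^{\lambda\Phi}\le\exp\left(\frac{12\lambda\kappa}{\gamma\sqrt N}+\frac{\lambda^2}{8N}\right).$$
The function $e^{\lambda\Phi}$ is convex in the vector of sample counts. By (F2), the same estimate holds without replacement. Hence, with probability at least $1-\delta$,
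$$\Phi\le N^{-1/2}\Big(12\kappa/\gamma+\sqrt{\ln(1/\delta)/2}\Big).$$

Take $N=\min\{m,M-m\}$. If $N=m$, apply this bound to $\widehat{\mathcal E}$. Otherwise, apply it to the complement and use
$$L_{\mathcal E}-L_{\widehat{\mathcal E}}=\frac Nm\big(L_{\mathcal E\setminus\widehat{\mathcal E}}-L_{\mathcal E}\big).$$
In both cases, the prefactor is $\sqrt N/m\le\sqrt{2(1-m/M)/m}$. ∎

**Proof of Lemma 4.2(a).** Let $\mathbf e_0,\dots,\mathbf e_{d+1}$ be the standard basis of $\mathbb R^{d+2}$, and define the unit vector
$$\phi(x)=\tfrac1{\sqrt2}\big(1,\ x,\ \sqrt{1-\|x\|^2}\big).$$
Set
$$B(U)=2\sum_{a,b=1}^dU_{ab}\Big[(\mathbf e_a\otimes\mathbf e_0)(\mathbf e_0\otimes\mathbf e_b)^\top+(\mathbf e_0\otimes\mathbf e_b)(\mathbf e_a\otimes\mathbf e_0)^\top\Big].$$
This is twice the symmetric dilation of $U$, so $\|B(U)\|=2\|U\|$. For $\psi=\phi(x)\otimes\phi(z)$,
$$B(U)\psi=(Uz)\otimes\mathbf e_0+\mathbf e_0\otimes(U^\top x).$$
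Consequently, $\langle\psi,B(U)\psi\rangle=\langle x,Uz\rangle$ and $\|B(U)\psi\|^2=\|Uz\|^2+\|U^\top x\|^2$.

Now put
$$\Psi=\Big(\bigotimes_v\phi(x_v)\otimes\bigotimes_v\phi(z_v)\Big)^{\otimes\ell}.$$
Let $B_c$ act as $B(U)$ on the factors of $x_h$ and $z_t$ in copy $c$, and as the identity elsewhere. These two factors are distinct even when $h=t$. Define $O_{ht}(U)=\ell^{-1}\sum_cB_c$. For $c\ne c'$, the product structure gives $\langle B_c\Psi,B_{c'}\Psi\rangle=\langle x_h,Uz_t\rangle^2$. Expanding the square proves (1). ∎

**Proof of Lemma 4.2(b).** Define
$$Y(\varepsilon,w)=\sum_i\Big(\lambda\varepsilon_iA_i(w)-\frac{\lambda^2}2A_i(w)^2\Big),\qquad Z(\varepsilon)=\ln\mathbb E_{w\sim\mathcal P}\operatorname{tr}e^{Y(\varepsilon,w)}.$$
Since $\ln\cosh(\lambda A)\preceq\lambda^2A^2/2$, (F1) gives $\mathbb E_\varepsilon\operatorname{tr}e^Y\le D$ for each $w$. Jensen's inequality gives $\mathbb EZ\le\ln D$.

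Every unit vector satisfies $\langle\Psi,Y\Psi\rangle\le\ln\operatorname{tr}e^Y$. By the Donsker–Varadhan inequality, $\mathbb E_{\mathcal Q}\ln\operatorname{tr}e^Y\le D_{KL}(\mathcal Q\|\mathcal P)+Z$. Together these prove (2). ∎

## Appendix C. Proofs of Theorem 4.3, Theorem 4.4, and Corollary 4.5

We use the following consequence of linearity. If every $U\in\mathcal U$ is a convergent sum $\sum_iU^{(i)}$ with $U^{(i)}\in\mathcal U_i$, then $\kappa(\mathcal U)\le\sum_i\kappa(\mathcal U_i)$.

**Proof of Theorem 4.3.** First let $\mathcal A$ be a finite set of $d\times d$ matrices of norm at most $\sigma$. Apply Lemma 4.2 with $\ell=1$, $A_i=O_{h_it_i}(U_{r_i})$, the uniform prior on $\mathcal A^R$, and point-mass posteriors. By (1), $\|A_i\Psi\|^2\le3\sigma^2$. Taking the supremum and expectation in (2), and optimizing $\lambda$, gives
$$\kappa(\mathcal A)\le\sigma\sqrt{6\big(2n\ln(d+2)+R\ln|\mathcal A|\big)}. \tag{5}$$

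For $i\ge1$, let $\pi_i(U)$ be a nearest point to $U$ in a $2^{-i}s$-net from Definition 3.4. Set $\pi_0(U)=0$. The differences $\pi_i(U)-\pi_{i-1}(U)$ sum to $U$, have norm at most $3\cdot2^{-i}s$, and take at most $(3\cdot2^i)^{2q}$ values. By (5),
$$\kappa(\mathcal U)\lesssim s\sum_{i\ge1}2^{-i}\sqrt{n\ln(d+2)+Rqi}\lesssim s\sqrt{n\ln(d+2)+Rq}.\qquad∎$$

**Proof of Theorem 4.4.** By scaling, assume $s=1$. Fix $N$ triplets and put $\ell=\lceil k/j\rceil$.

*Step 1: The prior.* Let $w=(\widetilde U_r)_r$ consist of $j\times j$ matrices. Under $\mathcal P$, their entries are independent $\mathcal N(0,k/j^2)$ variables. Apply Lemma 4.2 in dimension $j$ with $A_i(w)=O_{h_it_i}(\widetilde U_{r_i})$. The resulting function $Z$ satisfies
$$\mathbb EZ\le2n\ell\ln(j+2),$$
and it does not depend on any choice made below.

*Step 2: The sketch.* Fix any dimension $d$ and any admissible $x_v,z_v,U_r$. Let $G,H\in\mathbb R^{j\times d}$ be independent standard Gaussian matrices. Write $c=\mathbb E\|\xi\|$ for $\xi\sim\mathcal N(0,I_j)$. Since $\|\xi\|\ge\|\xi\|_1/\sqrt j$, we have $c^2\ge2j/\pi\ge j/2$. Define
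$$\hat x=\|x\|\frac{Gx}{\|Gx\|},\qquad\hat z=\|z\|\frac{Hz}{\|Hz\|},\qquad\widehat U=\frac{GUH^\top}{c^2},$$
where zero vectors are mapped to zero.

Let $\Psi$ be the lift of $(\hat x_v,\hat z_v)_v$. Given $G,H$, let $\mathcal Q$ be the law of $\widetilde U_r=\widehat U_r+(\sqrt k/j)\,\Xi_r$, where the $\Xi_r$ are independent standard Gaussian matrices. Because $\mathbb E\|GUH^\top\|_F^2=j^2\|U\|_F^2$,
$$\mathbb E_{G,H}D_{KL}(\mathcal Q\|\mathcal P)=\frac{j^2}{2k}\sum_r\mathbb E\|\widehat U_r\|_F^2\le2Rj^2. \tag{6}$$

*Step 3: Moments.* Fix one triplet and drop its subscripts. Put $a=G^\top\hat x/c$ and $b=H^\top\hat z/c$. These vectors are independent, and $\langle\hat x,\widehat U\hat z\rangle=\langle a,Ub\rangle$.

Write $x=\|x\|u$ with $\|u\|=1$. The vector $Gu$ is independent of $G(I-uu^\top)$. Hence
$$a=\frac{\|x\|}c\big(\|Gu\|\,u+\zeta\big),$$
where $\zeta\sim\mathcal N(0,I-uu^\top)$ is independent of $Gu$. It follows that
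$$\mathbb Ea=x,\qquad\mathbb Eaa^\top=\frac{\|x\|^2}{c^2}\big((j-1)uu^\top+I\big)\preceq2xx^\top+\frac2jI.$$
The same formulas hold for $b$ and $z$. Taking expectations over $G,H,\Xi$, we obtain $\mathbb E\langle\hat x,\widetilde U\hat z\rangle=\langle x,Uz\rangle$ and
$$\mathbb E\langle\hat x,\widetilde U\hat z\rangle^2\le4\left(\langle x,Uz\rangle^2+\frac{\|Uz\|^2+\|U^\top x\|^2}j+\frac{\|U\|_F^2}{j^2}\right)+\frac k{j^2}\le12+\frac{5k}{j^2}.$$
Also, $\widehat U\hat z=GUb/c$, so
$$\mathbb E\|\widetilde U\hat z\|^2\le\frac j{c^2}\mathbb E\|Ub\|^2+\frac kj\le4+\frac{5k}j.$$
The same bound holds for $\mathbb E\|\widetilde U^\top\hat x\|^2$. Since $j^2\ge k$ and $j\ell\ge k$, (1) gives
$$\mathbb E\|A_i\Psi\|^2\le12+\frac{5k}{j^2}+\frac{8+10k/j}\ell\le35. \tag{7}$$

*Step 4: Conclusion.* For fixed $\varepsilon$, inequality (2) holds for every realization of $G,H$. Averaging it and using (6) and (7) gives
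$$\lambda\sum_i\varepsilon_i\langle x_{h_i},U_{r_i}z_{t_i}\rangle\le\frac{35}2\lambda^2N+2Rj^2+Z(\varepsilon).$$
The right side does not depend on $d$ or on the model. Take the supremum, then the expectation, and optimize $\lambda$. This gives $\kappa^2\le140\big(n\ell\ln(j+2)+Rj^2\big)$, which proves (3).

For (4), let $j_*=(\tilde nk/R)^{1/3}$. Let $j_0$ be the point of $[\sqrt k,k]$ nearest to $j_*$, and take $j=\lceil j_0\rceil$. Then
$$Rj^2\le4Rk+4Rj_*^2,\qquad n\lceil k/j\rceil\ln(j+2)\le2\tilde n+\tilde nk/j_*.$$
Both $Rj_*^2$ and $\tilde nk/j_*$ equal $(\tilde nk)^{2/3}R^{1/3}$. ∎

**Proof of Corollary 4.5.** Let $I\ge0$ be the least integer with $a2^{I(1/2-1/\alpha)}\ge b$. Order the singular values of $U$ decreasingly. For $0\le i<I$, let $U^{(i)}$ retain those with indices in $[2^i,2^{i+1})$. Let $U^{(I)}$ retain the rest.

The Schatten constraint gives $\|U^{(i)}\|\le a2^{-i/\alpha}$. Moreover, $U^{(i)}\in\mathcal U_{a2^{-i/\alpha},\,2^i}$. For $i<I$ this follows from the rank, and for $i=I$ from $\|U\|_F\le b$. Applying (3) with $j=\lceil2^{i/2}\rceil$ yields
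$$\kappa(\mathcal U)\lesssim a\sum_{i=0}^I\Big(\sqrt{n(i+1)}\,2^{i(1/4-1/\alpha)}+\sqrt R\,2^{i(1/2-1/\alpha)}\Big)\le C_\alpha\big(a\sqrt n+b\sqrt R\big).$$

For the lower bound, form $p$ disjoint head–tail pairs. In dimension one, take $U=a$. Each pair can independently receive the score $\pm a$, so $\kappa\ge a\sqrt p$.

In dimension $p$, give both entities of pair $i$ the vector $\mathbf e_i$. Use diagonal matrices with entries $\pm b/\sqrt p$, which are admissible when $b\le ap^{1/2-1/\alpha}$. All $pR$ scores can be signed independently, so $\kappa\ge b\sqrt R$. ∎

## Appendix D. Proof of Theorem 4.6

We first treat ranking. Set $\eta=1/(2nm)$ and $\ell=\lceil4608(s/\gamma)^2\ln(1/\eta)\rceil$.

*Step 1: Comparisons as projections.* Round the $3R$ decoder matrices to a $\gamma/24$-net of $\mathcal U$. The rounded tuple $w$ has at most $K=(72s/\gamma)^{3Rq}$ possible values. Each comparison
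$$\mu=g(h,r,t)-g(h,r,t')$$
has six terms, so rounding changes it by at most $\gamma/4$.

Let $\Psi$ be the lift with $z_v=x_v$ and $\ell$ copies. By the construction in Appendix B, the rounded comparison equals $\langle\Psi,\bar A\Psi\rangle$. Here $\bar A$ averages, over the copies, a single-copy matrix $A$ with $\|A\|\le12s$. Let $\Pi_{e,t'}$ be the spectral projection of $\bar A$ onto $(-\infty,\gamma/2]$. It depends on $w,e,t'$, but not on the representations.

Expand each copy in an eigenbasis of $A$. The spectral measure of $\bar A$ at $\Psi$ is then the law of an average of $\ell$ independent variables in $[-12s,12s]$. By Hoeffding's inequality, a one-sided deviation of $\gamma/4$ has probability at most $\exp(-\ell\gamma^2/(4608s^2))\le\eta$. Writing $\langle X\rangle=\langle\Psi,X\Psi\rangle$, we obtain
$$\mu\le0\ \Rightarrow\ \langle\Pi_{e,t'}\rangle\ge1-\eta,\qquad\mu>\gamma\ \Rightarrow\ \langle\Pi_{e,t'}\rangle\le\eta. \tag{8}$$

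*Step 2: Reciprocal rank as a matrix.* Let $\omega(u)=1-(1+u)^{-1}$. On $[0,\infty)$, this function is concave, 1-Lipschitz, and operator monotone. Put
$$S_e=\sum_{t'\in\mathcal N_e}\Pi_{e,t'},\qquad\Lambda_e=\omega(S_e).$$
Then $0\preceq\Lambda_e\preceq I$. Jensen's inequality and (8) give
$$\langle\Lambda_e\rangle\le\omega(\langle S_e\rangle)\le\omega(\nu_\gamma(e))+n\eta. \tag{9}$$

Let $S'$ be the part of the sum over the $\nu_0(e)$ comparisons with $\mu\le0$. We have $0\preceq S'\preceq S_e$ and $\|S'\|\le\nu_0(e)$. Operator monotonicity gives
$$\Lambda_e\succeq\omega(S')\succeq\frac{S'}{1+\nu_0(e)},$$
even though the projections need not commute. By (8),
$$\langle\Lambda_e\rangle\ge\omega(\nu_0(e))-\eta. \tag{10}$$

*Step 3: Concentration.* Fix $w$. Let $\bar\Lambda=M^{-1}\sum_{e\in\mathcal E}\Lambda_e$ and $c=1-\exp(-\lambda)$. Since $\exp(-\lambda\Lambda_e)\preceq I-c\Lambda_e$, a uniformly random triplet satisfies $\ln\mathbb E\exp(-\lambda\Lambda_e)\preceq-c\bar\Lambda$. By (F1) and (F2),
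$$\mathbb E\operatorname{tr}\exp\Big(mc\bar\Lambda-\lambda\sum_{e\in\widehat{\mathcal E}}\Lambda_e\Big)\le D=(d+2)^{2n\ell}.$$
Apply Markov's inequality and a union bound over $w$. With probability at least $1-\delta$, every $w$ and every unit vector $\Psi$ satisfy
$$c\langle\bar\Lambda\rangle\le\frac\lambda m\sum_{e\in\widehat{\mathcal E}}\langle\Lambda_e\rangle+\frac{\ln(DK/\delta)}m.$$
Using $c\ge\lambda/(1+\lambda)$, (9), and (10), we conclude that
$$\mathcal L^{\rm rank}_{0,\mathcal E}\le(1+\lambda)\big(\mathcal L^{\rm rank}_{\gamma,\widehat{\mathcal E}}+n\eta\big)+\eta+\frac{2\ln(DK/\delta)}{\lambda m}.$$
Since $\ln(DK/\delta)\lesssim\Gamma$ and $n\eta=1/(2m)$, the ranking claim follows.

For classification, there is one comparison, $\mu=f(e)[y_e]-f(e)[1-y_e]$. Take $\Lambda_e$ to be its projection. Lifting both families of representations and rounding both decoders doubles $\ln D$ and $\ln K$. Inequality (8) replaces (9) and (10), and Step 3 is unchanged. ∎

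## Appendix E. Proof of Theorem 5.1

Form disjoint pairs $(h_i,t_i)$ for $i\le p$, and consider the $pR$ triplets $(h_i,r,t_i)$. We partition them into $\Delta$ *cells*, each of size at least $\lfloor pR/\Delta\rfloor$. We show that any assignment of signs to the cells is realized by a DistMult score with $|g|\ge T^{-1/2}$. In both cases below, the two entities of a pair share a unit vector, and each $U_r$ is a diagonal sign matrix.

*Case $\Delta=Rd$.* Split the pairs evenly into $d$ groups, and give group $a$ the vector $\mathbf e_a$. A cell consists of one group and one relation. Its score is the free sign $U_r[a,a]$.

*Case $\Delta=pJ$.* Split the relations evenly into $J$ groups. A cell consists of one pair and one group.

Let $\mathcal H$ consist of the rows of a $T\times T$ Hadamard matrix and their negatives. Expand any $\sigma\in\{\pm1\}^T$ in these rows. The coefficients have Euclidean norm one, and hence $\ell_1$ norm at most $\sqrt T$. Therefore $\sigma/\sqrt T$ is the mean of a distribution on $\mathcal H$. Taking products, for every $\sigma\in\{\pm1\}^J$ there is a distribution $\pi_\sigma$ on $\mathcal H^{J/T}\subseteq\{\pm1\}^J$ with mean $\sigma/\sqrt T$.

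Index $(2T)^{J/T}\le d$ of the coordinates by $u\in\mathcal H^{J/T}$. For $r$ in group $a$, set $U_r[u,u]=u_a$, and set the unused diagonal entries to one. Give a pair with desired signs $\sigma$ the vector $(\sqrt{\pi_\sigma(u)})_u$, padded with zeros. Its score on group $a$ is $\sigma_a/\sqrt T$.

Choosing one triplet from each cell now gives $\kappa(\mathcal D)\ge\sqrt{\Delta/T}$. For the remaining claims, set $f[1]=g$ and $f[0]=-g$, so that correct predictions have margin greater than $\gamma$. Write $c=m/\Delta$. Every cell contains at least $4c$ triplets.

**(a)** Let $\mathcal E$ contain $c$ true and $c$ false triplets from each cell. Every classifier constructed above has loss $1/2$ on $\mathcal E$. Let $B_a$ be the number of true training triplets in cell $a$ minus the number of false ones. Choosing the training majority in each cell gives generalization error $\sum_a|B_a|/(2m)$.

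Match the true and false triplets within cell $a$. Let $Y\le c$ count the matches with exactly one sampled member. Each match has this property with probability $m/(2m-1)\ge1/2$. Conditional on the number sampled from every match, $B_a$ is a sum of $Y$ independent signs. Khintchine's inequality gives
$$\mathbb E|B_a|\ge\mathbb E\sqrt{Y/2}\ge\frac{\mathbb EY}{\sqrt{2c}}\ge\sqrt{c/8}.$$
Summing over the cells proves (a).

**(b)** Take one triplet from each of $\lfloor\Delta/2\rfloor$ cells, and label these triplets independently and uniformly. Complete $\mathcal E$ to size $2m$ with true triplets from the other cells, which contain at least $4c\lceil\Delta/2\rceil\ge2m$ triplets. Every resulting labeling is realizable with zero margin loss.

Each randomly labeled triplet is unseen with probability $1/2$. In that event, any learner errs on it with probability at least $1/2$. Since $\Delta\ge2$, the expected loss is at least $\lfloor\Delta/2\rfloor/(8m)\ge\Delta/(24m)$. Some fixed labeling attains this average. ∎

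**Other decoders.** The proofs of (a) and (b) use only the cells and their margins, so it suffices to realize the cells in each model.

- ComplEx and QuatE restricted to real parts, HolE restricted to the cosine basis, SimplE with tied halves, and ANALOGY each contain the construction in dimension at least $d/4$, up to constant scaling.
- For RotatE and PairRE, use $-\|U_rx-x\|^2=2g-2$ for label one. Replace $U_r$ by $-U_r$ for label zero.
- TransR gives the same scores with head vector $x$, tail vector $-x$, and projection $(I-U_r)/2$. For TransR and RESCAL with $k\ge2$, take $d=\lfloor k\rfloor$.
- For $k<2$, and for TransE and TransH, use either one cell per pair or one cell per relation. Pair signs are realized by $x_t=\pm x_h$. Relation signs are realized by $U_r=\pm1$, or by choosing between a zero and a unit translation with $x_t=x_h$. This gives $\max\{p,R\}$ cells at constant margin.

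These constructions establish the lower bounds in Table 1.
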